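# The Exact Minimax Cost of Noisy Inputs for Linear Denoisers and Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kausik, Srivastava and Sonthalia measure the cost of training on noisy inputs by the *relative excess error*. This compares a fitted linear map with the map obtained by averaging over the noise. They compute it for minimum-norm least squares on low-rank data with strong signals, assuming no independence, when $d/N\to c$. We determine how small any learning rule can make this quantity under Gaussian noise.

Over all data of rank $o(N)$, the minimax value tends to $c/(1+2\sqrt c)$. The hardest data have rank one and lie at the spectral detection threshold. We also find the value under any fixed lower bound on the signal strength. Over all data matrices, with no restriction on rank, norm or conditioning, the minimax value tends to $c$ for $c\le1$, to $1$ for $1\le c\le2$, and to $(c-1)/\sqrt{2c-3}$ for $c\ge2$. Explicit estimators attain every value. Thus the double descent peak can be removed for all data simultaneously, but every rule pays a worst-case factor of order $\sqrt c$ under heavy overparametrization.

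## 1 Introduction

Training on noisy inputs is, on average, ridge regression on the clean inputs (Bishop, 1995). A learner who holds one noisy copy of the inputs cannot take this average. We ask how much that learner must lose.

Let $X\in\mathbb R^{d\times N}$ be a deterministic data matrix, let $Y=\beta^TX$, and let $A$ be a noise matrix. The learner sees $Y$ and $Z=X+A$. Kausik, Srivastava and Sonthalia (2023), henceforth KSS, analyze the minimum-norm solution $W_{opt}=YZ^\dagger$. They compare it with the minimizer $W^*$ of the noise-averaged loss. For data of fixed rank whose singular values diverge at suitable rates, they obtain a relative excess error of $c/(1-c)$ for $c<1$ and $1/(c-1)$ for $c>1$. This curve has a pole at $c=1$ and vanishes as $c\to\infty$.

A formula for one estimator does not say which of these features belong to the learning problem. This leads to two questions.

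> **Q.1.** What is the smallest relative excess error that a learning rule can guarantee (a) on all data, and (b) on all low-rank data?
>
> **Q.2.** Which parts of the double descent curve survive under optimal learning?

**Contributions.**

- **Q.1 (a) (Arbitrary Data).** Theorem 1 gives the exact limiting minimax value, which has three phases. Ridge regression attains it, with a penalty chosen from the spectrum of $Z$ without using the labels.
- **Q.1 (b) (Low-Rank Data).** Theorem 2 gives the exact value for each floor on the nonzero singular values, and an optimal spectral filter.
- **Q.2 (Double Descent and Overfitting).** Both minimax curves are continuous and nondecreasing in $c$. The pole at $c=1$ is avoidable. The decay as $c\to\infty$ cannot be extended to weak signals by any rule.

**Paper Structure.** Section 2 sets up the problem, Section 3 states the theorems, and Section 4 draws consequences. Appendix A contains the proofs.

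**Linear Denoising.** Sonthalia and Nadakuditi (2023) treat rank-one data and KSS treat fixed rank. Later work adds bottlenecks and skip connections (Ham et al., 2025), classifies overfitting by spike strength and alignment (Li and Sonthalia, 2025), and optimizes the training noise for Gaussian data (Ghane et al., 2026). *Those papers evaluate least squares estimators. Our lower bounds cover all measurable learning rules.*

**Lower Bounds with Noisy Covariates.** The closest result we know is that of Dang, Patil and Rinaldo (2026). For IID Gaussian covariates under a source condition, they bound the minimax additive excess risk from below. Under spectral conditions they match this rate, up to constants, when the measurement error vanishes. Bing et al. (2021) give upper bounds in latent factor models. Dicker (2016) and Mourtada (2022) obtain exact minimax results for output noise. *We obtain exact constants for input noise with no model for the data. Our criterion is relative and our design is fixed, so our results do not contain theirs.*

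**Optimal Shrinkage.** Donoho and Ghorbani (2018) find optimal equivariant shrinkage for a multiplicative covariance loss in the spiked model. Lecoiu et al. (2026) and Lu et al. (2026) optimize over spectral filters in random-design regression. Negative ridge penalties are known to help in some problems (Kobak et al., 2020; Wu and Xu, 2020). *Our estimators are minimax among all rules, including on data whose rank is proportional to $N$.*

**Limitations.** The noise is Gaussian with known variance, and the learned map is linear. The test set is the clean training set with fresh noise, or has nearly the same second moments. The theorems give limits without rates, and we report no experiments.

## 2 Problem Setup and Notation

Throughout, $c_N=d/N\to c\in(0,\infty)$.

**Assumptions about the data.** An *instance* is a pair $X\in\mathbb R^{d\times N}$, $\beta\in\mathbb R^{d\times m}$ with $Y=\beta^TX\ne0$. The number of outputs $m\geq1$ is arbitrary. Write $K=X^TX$, with eigenvalues $k_1,\dots,k_N$.

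**Assumptions about the noise.** The training noise $A$ and test noise $A_{tst}$ are independent, with IID $\mathcal N(0,1/N)$ entries.

**Comparison with assumptions in prior work.** KSS use noise variance $\eta^2/d$. A common rescaling of data and noise converts this to our normalization and preserves all ratios of errors. Their singular values then correspond to $k_i=c_N\sigma_i^2/\eta^2$. They allow more general noise and test data. They require fixed rank, bounded condition number, $\|X\|_F^2=O(N)$ and $\sigma_i\to\infty$. We require none of these four conditions.

**Terminology.** A *learning rule* is a measurable map $(Y,Z)\mapsto\widehat W\in\mathbb R^{m\times d}$. Its test error is
$$
\mathcal R(\widehat W)=\frac1N\,\mathbb E\|Y-\widehat W(X+A_{tst})\|_F^2=\frac1N\,\mathbb E\big[\|Y-\widehat WX\|_F^2+\|\widehat W\|_F^2\big].
$$
The best linear map is the benchmark of KSS, $W^*=Y(K+I)^{-1}X^T$.

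**Definition 1.** The *relative excess error* is $\mathcal E(\widehat W;X,\beta)=\mathcal R(\widehat W)/\mathcal R(W^*)-1$. The *minimax value* of a class of instances is $\inf_{\widehat W}\sup_{(X,\beta)}\mathcal E(\widehat W;X,\beta)$, with the supremum taken over that class.

## 3 Theoretical Results

**Arbitrary Data.** We first define an estimator. Set
$$
\omega=\begin{cases}c&c\le1,\\ 2&1<c\le2,\\ 1+\sqrt{2c-3}&c\ge2,\end{cases}\qquad\qquad \mu_0=\omega+1-c .
$$
Let $\ell_1,\dots,\ell_N$ be the eigenvalues of $Z^TZ$, and fix a small $\epsilon\in(0,1]$. Let $\hat\mu$ be the unique solution of
$$
\Psi(\hat\mu)=\mu_0,\qquad \Psi(u)=u+\frac1N\sum_{i=1}^N\frac{u}{\max(\ell_i+u,\epsilon)} .
$$
Then put
$$
\mu=\max(\hat\mu,\ \epsilon-\ell_{\min}),\qquad W_{tune}=Y(Z^TZ+\mu I)^{-1}Z^T. \tag{1}
$$
The parameter $\epsilon$ is a safeguard, which turns out to be inactive with probability tending to one.

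**Theorem 1 (Minimax Value for Arbitrary Data).** *The minimax value of the class of all instances converges to*
$$
\mathcal M(c)=\begin{cases}c&c\le1,\\[2pt] 1&1\le c\le2,\\[2pt] \dfrac{c-1}{\sqrt{2c-3}}&c\ge2.\end{cases}
$$
*Moreover, there is $\epsilon_0(c)>0$ such that $\sup_{X,\beta}\mathcal E(W_{tune};X,\beta)\to\mathcal M(c)$ for each fixed $\epsilon\in(0,\epsilon_0]$.*

**Low-Rank Data.** Fix a signal floor $k_0\ge0$ and set
$$
\kappa=\max(k_0,\sqrt c),\qquad \phi=\frac1{1+\kappa+c/\kappa},\qquad \ell(k)=1+c+k+\frac ck .
$$
The map $k\mapsto\ell(k)$ is increasing for $k\ge\sqrt c$. Define a continuous filter by
$$
f(\ell)=\phi\quad\text{for }\ell\le\ell(\kappa),\qquad f(\ell(k))=\frac{k-c\phi}{k(k+1)}\quad\text{for }k\ge\kappa, \tag{2}
$$
and let $W_{flat}=Yf(Z^TZ)Z^T$.

**Theorem 2 (Minimax Value for Low-Rank Data).** *Let $1\le r=o(N)$. Consider the instances for which $\operatorname{rank}X\le r$ and every nonzero $k_i$ is at least $k_0$. Their minimax value converges to*
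$$
\frac{c}{1+\kappa+c/\kappa},
$$
*and so does the worst-case relative excess error of $W_{flat}$. For every $k_0\le\sqrt c$, and in particular with no floor, the limit is*
$$
\frac{c}{1+2\sqrt c}.
$$

*Proof Sketch.* One family of Gaussian priors gives both lower bounds. It has one direction that carries the label and $\rho N$ very strong directions that carry none. The map $W^*$ annihilates the strong directions. A learner can only annihilate their noisy versions, which multiplies its variance term by $1+\rho$. Theorem 2 uses $\rho=0$, and Theorem 1 lets $\rho\uparrow\min(1,c)$.

For the upper bounds, we compute the error of ridge regression to within $o(\mathcal R(W^*))$, uniformly in $X$. The penalty may be random and negative. The spectrum of $X$ enters the error along each eigenvector through two normalized traces. Theorem 1 then reduces to a scalar inequality. For Theorem 2 we pass from ridge to general filters by approximation. Under the filter (2), strengths $k$ and $c/k$ lead to the same cubic polynomial, which factors explicitly. ∎

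**Comments on Expression.** The strength $k=\sqrt c$ is the threshold at which a spike leaves the noise spectrum (Benaych-Georges and Nadakuditi, 2012). A floor on the signal is therefore of no help until it exceeds this threshold. At $c=1$, the unrestricted value is $1$ and the low-rank value with no floor is $1/3$. For large $c$ they grow like $\sqrt{c/2}$ and $\sqrt c/2$. In that limit, low rank is worth exactly a factor of $\sqrt2$.

**Remark 1 (Pure denoising).** Both upper bounds include $\beta=I$. The lower bounds treat $\beta$ as unknown. Some restriction of this kind is necessary, since a learner who knows that $Y=X$ can compute $W^*$. Theorem 2 remains exact for $\beta=I$ among rules of the form $YF(Z)$, such as $W_{opt}$, ridge and principal component regression. Indeed, its hard instances are $X=\theta e_1^T$, where such a rule has the same relative error for $Y=X$ as for $Y=e_1^T$.

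## 4 Insights for Noisy-Input Problems

**Double Descent.** KSS observe that tuning the training noise does not remove the peak. Theorem 1 shows that rule (1) removes it for all data at once. For $c\le2$, its error is asymptotically at most twice that of $W^*$. For $1\le c\le2$, no rule improves the factor two.

**Overfitting Paradigms.** For fixed $c$, the value in Theorem 2 is positive for each finite $k_0$ and tends to zero as $k_0\to\infty$. A diverging signal floor is thus exactly what permits vanishing worst-case excess error on low-rank data. Under the KSS assumption $\sigma_i\to\infty$, the constants $c/(1-c)$ and $1/(c-1)$ can be lowered to zero. Without that assumption, the worst-case excess error of every rule diverges as $c\to\infty$.

**Amount of Regularization.** The penalty $\hat\mu$ has the sign of $\mu_0$, so it is negative exactly when $c>3+\sqrt2$. At $c=3+\sqrt2$, the minimax rule (1) equals $W_{opt}$ with probability tending to one. On low-rank data with no floor, no fixed positive ridge penalty is minimax (Remark 2).

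**Data Augmentation.** Suppose the learner receives a fixed number $n$ of independent noisy copies of $X$. Then Theorem 2 holds with $c/n$ in place of $c$, and for $c\le1$ the unrestricted value is $c/n$. For the upper bounds, apply the theorems to $n^{-1/2}[X,\dots,X]$. For the lower bounds, the average of the copies is sufficient. The calculation in Section A.1 then applies with $nN$ in place of $N$ and $\rho<\min(1,c)/n$.

**Distribution Shift.** Suppose a test set satisfies
$$
\chi^{-1}XX^T/N\preceq X_{tst}X_{tst}^T/N_{tst}\preceq\chi XX^T/N .
$$
Every test error then changes by a factor of at most $\chi$, and $1+\mathcal E$ by at most $\chi^2$. Both theorems persist when $\chi\to1$. This condition holds in probability for independent samples from a Gaussian of rank $o(\min(N,N_{tst}))$.

## 5 Conclusion and Future Work

We found the smallest relative excess error that can be guaranteed from one noisy copy of the inputs, for low-rank data and for arbitrary data. Three cases remain open: a rank constraint $r\le\rho N$ with $0<\rho<\min(1,c)$, large distribution shifts, and non-Gaussian noise.

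## Appendix A. Proofs

Both $\mathcal R(\widehat W)$ and $\mathcal R(W^*)$ are sums over the rows of $Y$. Our estimators act row by row, and in the lower bounds all rows but one may be zero. It therefore suffices to take $m=1$. Write $Y=y^T$, $W=w^T$ and
$$
R(w)=\|y-X^Tw\|^2+\|w\|^2,\qquad R^*=\min_wR(w)=y^T(K+I)^{-1}y .
$$

### A.1 Lower Bounds for Theorems 1 and 2

Fix $0\le\rho<\min(1,c)$ and $k>0$. Put $v=c-\rho$, $j=\lfloor\rho N\rfloor$ and $\sigma^2=k/v$. Take
$$
y=e_1,\qquad X=[\,\theta,\ X_1,\ 0\,].
$$
Here $\theta\in\mathbb R^d$ and $X_1\in\mathbb R^{d\times j}$ have independent centered Gaussian entries, with variances $\sigma^2/N$ and $\sigma_1^2/N$ respectively. For large $N$, the first $j+1$ columns are almost surely linearly independent. Hence $y=X^T\beta$ for some $\beta$.

The worst-case value of $1+\mathcal E$ for any rule is at least $\mathbb ER(\hat w)/\mathbb ER^*$, where both expectations include this prior. We use the identity
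$$
\min_w\ \big[(1-a^Tw)^2+w^TSw\big]=(1+a^TS^{-1}a)^{-1},\qquad S\succ0. \tag{3}
$$
It gives $R^*=(1+\theta^T(I+X_1X_1^T)^{-1}\theta)^{-1}$.

Let $z$ and $Z_1$ be the blocks of $Z$ corresponding to $\theta$ and $X_1$. Put $\nu=\sigma^2/(1+\sigma^2)$ and $\nu_1=\sigma_1^2/(1+\sigma_1^2)$. Given $Z$, the entries of $\theta$ and $X_1$ are independent, with means $\nu z$ and $\nu_1Z_1$ and variances $\nu/N$ and $\nu_1/N$. Thus
$$
\mathbb E[R(w)\mid Z]=(1-\nu z^Tw)^2+\nu_1^2\|Z_1^Tw\|^2+\Big(1+\frac{\nu+j\nu_1}{N}\Big)\|w\|^2 .
$$
Minimize this using (3), and let $\sigma_1\to\infty$ with $N$ fixed. In both uses of (3), $S^{-1}$ tends in law to a multiple of a projection of rank $d-j$ that is independent of $a$. By bounded convergence, $\mathbb ER^*$ and the Bayes risk tend respectively to
$$
\mathbb E\Big(1+\frac{\sigma^2\chi^2_{d-j}}N\Big)^{-1}\qquad\text{and}\qquad \mathbb E\Big(1+\frac{\nu\sigma^2\chi^2_{d-j}}{N+\nu+j}\Big)^{-1}.
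$$
Now let $N\to\infty$. The lower limit of the minimax value is at least $B(\rho,k)-1$, where
$$
B(\rho,k)=\frac{1+k}{1+\dfrac{k^2}{(1+\rho)(k+c-\rho)}} .
$$

**Theorem 1.** As $k\to\infty$, $B(\rho,k)\to1+\rho$. Letting $\rho\uparrow\min(1,c)$ proves the bound for $c\le2$. For $c>2$, put $q=\sqrt{2c-3}$, take $k=(q^2+1)/(q-1)$, and let $\rho\uparrow1$. Then
$$
B\to\frac{q(q+1)/(q-1)}{2q^2/(q^2-1)}=\frac{(q+1)^2}{2q}=1+\mathcal M(c).
$$

**Theorem 2.** Take $\rho=0$ and $k>\kappa$. Then $X$ has rank one, and its nonzero eigenvalue $\|\theta\|^2$ tends to $k$ in probability. We may assume $\|\hat w\|\le1$, because a longer vector has larger loss than $0$. The loss is then bounded on the event $\|\theta\|^2<k_0$, whose probability tends to zero. Discarding that event changes $\mathbb ER(\hat w)$ by $o(1)$. Finally,
$$
B(0,k)-1=\frac{c}{1+k+c/k},
$$
and we let $k\downarrow\kappa$. ∎

### A.2 Ridge Regression with a Random Penalty

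Our estimators are linear in $y$, so from now on we assume $R^*\le1$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $X$ and in such $y\in\mathbb R^N$. For random vectors, $u\simeq u'$ means $\mathbb E\|u-u'\|^2\to0$.

Let $M=1+\|A\|$, each of whose moments is bounded in $N$. The triangle inequality gives $K+I\preceq M^2(Z^TZ+I)$, and likewise for the transposed matrices. In particular,
$$
y^T(Z^TZ+I)^{-1}y\le M^2,\qquad XX^T\preceq M^2(ZZ^T+I). \tag{4}
$$

For a penalty $\mu=\mu(Z)$, define
$$
T=(Z^TZ+\mu I)^{-1},\quad s=Ty,\quad w=Zs,\quad g=\tfrac1N\operatorname{Tr}T,\quad \tau=c_N-1+\mu(1+g).
$$
Bars denote expectations. Call $\mu$ *admissible* if the following hold for a constant $L$ independent of $N$ and $X$:

- $|\mu|\le L$, and $\mu$ is $L$-Lipschitz in Frobenius norm;
- $Z^TZ+\mu I\succeq I/L$;
- $\bar\tau\ge1/L$.

For $u>0$, put
$$
\alpha(u)=\frac1N\sum_i\frac u{k_i+u},\qquad \gamma(u)=\alpha(u)+c_N-1,\qquad \delta(u)=\frac1N\sum_i\frac{uk_i}{(k_i+u)^2}.
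$$
Since $\gamma(u)=\frac uN\operatorname{Tr}(XX^T+uI)^{-1}$, we have $0\le\delta\le\min(\alpha,\gamma)$ and $\alpha\le1$.

Set $\lambda=\bar\tau(1+\bar g)$ and $H=(K+\lambda I)^{-1}$. When no argument is shown, $\alpha,\gamma,\delta$ are evaluated at $\lambda$.

**Lemma 1.** *Let $\mu$ be admissible, and put $V=\mathbb E\|w\|^2$ and $U=\bar\tau^2\mathbb E\|s\|^2/\lambda$. Then $U,V=O(1)$, and the following hold up to $o(1)$:*
$$
\lambda=\bar\tau+\alpha,\qquad \mathbb E\,y^TTy=(1+\bar g)\,y^THy, \tag{5}
$$
$$
(\lambda-\delta)V=\lambda y^TKH^2y+(\gamma-\delta)U,\qquad (\lambda-\delta)U=\lambda^2y^TH^2y+(\alpha-\delta)V, \tag{6}
$$
$$
\mathbb E\|X^Tw-KHy\|^2=(1-\alpha-\delta)V+\delta U, \tag{7}
$$
$$
\mathbb ER(w)=\lambda^2y^TH^2y+(2-\alpha-\delta)V+\delta U. \tag{8}
$$

The first equation in (5) is the familiar information-plus-noise fixed point (Dozier and Silverstein, 2007; Hachem et al., 2007). We prove the lemma because we need unbounded $X$ and random, possibly negative, penalties. The correction terms in the proof follow the idea of the Onsager correction in message passing (Bayati and Montanari, 2011).

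We use the second-order Stein formula (Bellec and Zhang, 2021), in polarized form. Let $x\sim\mathcal N(0,I_n/N)$. Let $F,G:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, with values and derivatives of polynomial growth. Put $\mathsf DF=\langle x,F\rangle-N^{-1}\operatorname{div}F$. Then
$$
\mathbb E\,\mathsf DF=0,\qquad \mathbb E[\mathsf DF\,\mathsf DG]=\frac1N\mathbb E\langle F,G\rangle+\frac1{N^2}\mathbb E\sum_{I,J}\partial_JF_I\,\partial_IG_J. \tag{9}
$$

*Proof of Lemma 1.* **Bounds.** Put $P=ZT$ and $Q=I-ZTZ^T$, so that $\operatorname{Tr}Q/N=\tau-\mu$. Admissibility gives $T\preceq C(Z^TZ+I)^{-1}$. Hence $T,P,Q$ have bounded operator norms. By (4), $\|s\|+\|w\|\le CM$.

The scalars $\mu,g,\tau$ are bounded Lipschitz functions of $A$. By Gaussian concentration, they are within $O(N^{-1/2})$ of their means in every $L^p$.

Almost everywhere,
$$
ds=-T\,dZ^Tw-P^T\,dZ\,s-Ts\,d\mu,\qquad dw=Q\,dZ\,s-P\,dZ^Tw-Ps\,d\mu .
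$$
Both Jacobians have operator norm $O(M)$ and rank $O(N)$. Their squared Frobenius norms are therefore $O(NM^2)$. Writing $\partial_{ia}=\partial/\partial A_{ia}$, we also obtain
$$
\sum_a\partial_{ia}s_a=-\big(Ng\,w+Ps+\nabla\mu\,Ts\big)_i,
$$
$$
\sum_i\partial_{ia}w_i=\big(N(\tau-\mu)s-P^Tw-\nabla\mu^TPs\big)_a .
$$

**Corrected noise vectors.** Define
$$
\xi=As+\bar gw,\qquad \zeta=A^Tw+(\mu-\bar\tau)s .
$$
The preceding formulas show that $\xi\simeq\xi^0$ and $\zeta\simeq\zeta^0$, where $\xi^0_i=\mathsf D(e_is^T)$ and $\zeta^0_a=\mathsf D(we_a^T)$. By (9), $\xi^0$ and $\zeta^0$ have mean zero, and
$$
\begin{aligned}
\mathbb E\,\xi^0_i\xi^0_j&=\mathbf 1_{i=j}\,\mathbb E\|s\|^2/N+N^{-2}\,\mathbb E\textstyle\sum_{a,b}\partial_{jb}s_a\,\partial_{ia}s_b,\\
\mathbb E\,\zeta^0_a\zeta^0_b&=\mathbf 1_{a=b}\,\mathbb E\|w\|^2/N+N^{-2}\,\mathbb E\textstyle\sum_{i,j}\partial_{jb}w_i\,\partial_{ia}w_j,\\
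\mathbb E\,\xi^0_i\zeta^0_b&=\mathbb E\,w_is_b/N+N^{-2}\,\mathbb E\textstyle\sum_{a,j}\partial_{jb}s_a\,\partial_{ia}w_j .
\end{aligned}
$$
Contract any of these with a deterministic matrix $D$ of bounded operator norm. By Cauchy–Schwarz, the derivative sum is at most $\|D\|$ times the product of two Jacobian Frobenius norms. It thus contributes $O(1/N)$. The term $\mathbb E\,w^TDs/N$ is also $O(1/N)$. Consequently $\|\mathbb E\xi\|+\|\mathbb E\zeta\|=o(1)$ and, up to $o(1)$,
$$
\mathbb E\,\xi^TD\xi=\frac{\operatorname{Tr}D}N\,\mathbb E\|s\|^2,\qquad \mathbb E\,\zeta^TD\zeta=\frac{\operatorname{Tr}D}N\,V,\qquad \mathbb E\,\xi^TD\zeta=0. \tag{10}
$$

**Solving.** The identities $w=Zs$ and $y=Z^Tw+\mu s$ now read
$$
(1+\bar g)w=Xs+\xi,\qquad y=X^Tw+\bar\tau s+\zeta .
$$
Solving this linear system gives the exact expressions
$$
\begin{aligned}
w&=XH(y-\zeta)+\bar\tau(XX^T+\lambda I)^{-1}\xi,\\
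\bar\tau s&=\lambda H(y-\zeta)-\bar\tau HX^T\xi,\\
y-X^Tw&=\lambda Hy+KH\zeta-\bar\tau HX^T\xi .
\end{aligned}
$$
The number $\lambda$ is bounded above and away from zero. Hence all matrices multiplying $\xi$ or $\zeta$ are bounded uniformly in $X$. Since $R^*\le1$, so are the vectors $Hy$ and $XHy$.

Take second moments using (10) and the traces
$$
\tfrac1N\operatorname{Tr}KH^2=\delta/\lambda,\qquad \tfrac1N\operatorname{Tr}K^2H^2=1-\alpha-\delta,
$$
$$
\tfrac{\lambda^2}N\operatorname{Tr}H^2=\alpha-\delta,\qquad \tfrac{\lambda^2}N\operatorname{Tr}(XX^T+\lambda I)^{-2}=\gamma-\delta .
$$
This gives (6), (7) and (8). Pairing the expression for $s$ with $y$ gives the second part of (5).

Finally, every unit vector $y$ has $R^*\le1$, and $\mu$ does not depend on $y$. Therefore $\|\bar\tau\,\mathbb ET-\lambda H\|=o(1)$. Taking the normalized trace gives $\bar\tau\bar g=\alpha+o(1)$, which is the first part of (5). ∎

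### A.3 A Scalar Inequality

In this subsection $\alpha,\gamma,\delta,\lambda$ are numbers satisfying
$$
0\le\alpha\le1,\qquad\gamma=\alpha+c-1,\qquad0\le\delta\le\min(\alpha,\gamma),\qquad\lambda\ge\omega+\alpha .
$$
Define
$$
\Delta=(\lambda-\delta)^2-(\alpha-\delta)(\gamma-\delta),
$$
$$
\varphi_0=1+\frac{(2-\alpha-\delta)(\gamma-\delta)+\delta(\lambda-\delta)}\Delta,\qquad \varphi_1=\frac{(2-\alpha-\delta)(\lambda-\delta)+\delta(\alpha-\delta)}\Delta .
$$

**Lemma 2.** *We have $\Delta\ge\omega^2/2$. If $\lambda=\omega+\alpha$, then for all $p,t\ge0$ with $p+t=1$,*
$$
\Phi:=(p+\lambda t)(\varphi_0p+\varphi_1t)\le\Gamma:=1+\mathcal M(c).
$$

*Proof.* The $\delta^2$ terms cancel in $\Delta$ and in both numerators, so all three are affine in $\delta$.

At $\delta=\min(\alpha,\gamma)$ we have $\Delta=(\lambda-\delta)^2\ge\omega^2$. At $\delta=0$ we have $\Delta=\lambda^2-\alpha\gamma$. For $c\le1$ this is at least $\lambda^2-\alpha^2\ge\omega^2$. For $c>1$ it is at least $\lambda^2/2$, because $2\gamma\le2\alpha+\omega^2\le\lambda^2$. This proves the first claim.

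Thus $\Phi$ is a ratio of affine functions of $\delta$ with positive denominator. It suffices to check the two endpoints.

**Case $c\le1$.** Here $\Gamma=1+c$, $0\le\gamma\le c$, $\lambda=1+\gamma\le\Gamma$ and $2-\alpha=\Gamma-\gamma$. Comparing $\Phi$ with $\Gamma(p+t)^2$, it suffices to show
$$
\varphi_0\le\Gamma,\qquad\lambda\varphi_1\le\Gamma,\qquad\varphi_1+\lambda\varphi_0\le2\Gamma .
$$
At $\delta=\gamma$ we have $\varphi_0=\lambda$ and $\varphi_1=\Gamma(1-\gamma)$, and all three follow from $\lambda=1+\gamma\le\Gamma$.

At $\delta=0$ we have $\Delta=1+\gamma\Gamma\geq1$. The three inequalities follow, in order, from
$$
\gamma(\Gamma-\gamma)=c-(1-\gamma)(c-\gamma)\le c,
$$
$$
\Gamma\Delta-(\Gamma-\gamma)\lambda^2=\gamma\big[(\Gamma-\lambda)^2+\Gamma\gamma\big]\ge0,
$$
$$
\varphi_1+\lambda\varphi_0=\lambda+\lambda\varphi_1 .
$$

**Case $c\ge2$.** Put $q=\omega-1\ge1$. Then $\Gamma=\omega^2/(2q)$ and $2(c-1)=q^2+1=\omega^2-2q$. It suffices to find $h>0$ with
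$$
\varphi_0\le2h-h^2/\Gamma,\qquad\varphi_1\le2h-h^2\lambda/\Gamma. \tag{11}
$$
Indeed, with $x=p+\lambda t$, these give $\Phi\le2hx-h^2x^2/\Gamma\le\Gamma$.

At $\delta=\alpha$, take $h=1$. Since $\omega\le2(c-1)$ and $1/\Gamma\le2/\omega$,
$$
\varphi_0=1+\frac{2(1-\alpha)(c-1)+\alpha\omega}{\omega^2}\le2-\frac1\Gamma,\qquad
\varphi_1=\frac{2(1-\alpha)}\omega\le\frac2\omega-\frac\alpha\Gamma=2-\frac\lambda\Gamma .
$$

At $\delta=0$, put $F=(2-\alpha)\lambda^2/\Delta$. Then $\varphi_1=F/\lambda$ and $\varphi_0=1+F\gamma/\lambda^2$. We have
$$
\Delta=\omega^2+\alpha(2\omega-c+1)\le\omega^2(1+\alpha),\qquad\lambda^2-2\gamma=2q(1+\alpha)+\alpha^2 .
$$
Hence $F=2-\alpha(\lambda^2-2\gamma)/\Delta\le2-\alpha/\Gamma$. Take $h=\Theta/\lambda$ with $\Theta=\omega+\alpha/q$. Then
$$
2\Theta-\frac{\Theta^2}\Gamma=2-\frac\alpha\Gamma\cdot\frac{q^2-1+\alpha}{q^2}\ge F,
$$
which is the second inequality in (11). Given this, the first follows once we show $\lambda^2+F(\gamma-1)\le2\Theta(\lambda-1)$. Since $\gamma-1\ge(q^2-1)/2\ge0$,
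$$
\begin{aligned}
\lambda^2+F(\gamma-1)-2\Theta(\lambda-1)&\le\alpha^2\Big(1-\frac2q\Big)-\frac{\alpha(\gamma-1)}\Gamma\\
&\le\alpha^2\Big(1-\frac2q\Big)-\alpha q\Big(1-\frac2{q+1}\Big)\le0 .
\end{aligned}
$$

**Case $1<c<2$.** Keep $\alpha,\delta,\lambda$ fixed and raise $\gamma$ to $\alpha+1$. The numerators in $\varphi_0,\varphi_1$ are nonnegative and do not decrease. The denominator $\Delta$ does not increase and stays positive. The resulting parameters belong to the case $c=2$, where $\Gamma=2$ as well. ∎

### A.4 Upper Bound for Theorem 1

A negative penalty requires a sharp lower bound on $\ell_{\min}$. Define
$$
\Lambda(u)=\frac{(u-\alpha(u))(u-\gamma(u))}u .
$$

**Lemma 3.** *Let $u=u_N>0$ be deterministic and bounded, with $u-\alpha(u)$ bounded below by a positive constant. Then $\ell_{\min}\ge-\Lambda(u)-o_P(1)$.*

*Proof.* In this proof, $\alpha$ and $\gamma$ are evaluated at $u$. Passing to subsequences, assume that $u,\alpha,\gamma$ converge. If $\lim\gamma\le\lim u$, the claim follows from $\ell_{\min}\ge0$. So assume $\lim\gamma>\lim u$.

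Gordon's inequality (Thrampoulidis et al., 2015) states the following. Let $z_1\in\mathbb R^d$ and $z_2\in\mathbb R^N$ have IID $\mathcal N(0,1/N)$ entries, and let $v,v'$ range over unit spheres. For continuous $\psi$ and real $a$,
$$
\mathbb P\Big(\min_v\max_{v'}\,[v'^TAv+\psi(v,v')]<a\Big)\le2\,\mathbb P\Big(\min_v\max_{v'}\,[z_1^Tv'-z_2^Tv+\psi(v,v')]\le a\Big).
$$
With $\psi=v'^TXv$, this compares $\sqrt{\ell_{\min}}$ with $\min_v(\|Xv+z_1\|-z_2^Tv)$.

Set $v_0=-(K+uI)^{-1}X^Tz_1$ and $x=(v-v_0)^T(K+uI)(v-v_0)$. Completing the square and applying Cauchy–Schwarz give
$$
\|Xv+z_1\|^2=x+\hat\gamma-u,\qquad z_2^Tv\le z_2^Tv_0+\sqrt{x\hat\alpha/u},
$$
where $\hat\gamma=uz_1^T(XX^T+uI)^{-1}z_1$ and $\hat\alpha=uz_2^T(K+uI)^{-1}z_2$. By Chebyshev's inequality, $\hat\gamma-\gamma$, $\hat\alpha-\alpha$ and $z_2^Tv_0$ are all $o_P(1)$. With probability tending to one, $\hat\alpha<u<\hat\gamma$. On this event, Cauchy–Schwarz in $\mathbb R^2$ gives, for every $x\geq0$,
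$$
\sqrt{x+\hat\gamma-u}-\sqrt{x\hat\alpha/u}\ \ge\ \sqrt{(\hat\gamma-u)(1-\hat\alpha/u)}=\sqrt{-\Lambda(u)}+o_P(1).\qquad∎
$$

**Lemma 4.** *For large $N$, the penalty (1) is admissible. If $\epsilon\le\epsilon_0(c)$, then $\ell_{\min}+\mu>\epsilon$ with probability tending to one, and $\bar\tau\to\omega$.*

*Proof.* Each summand of $\Psi$ is continuous and nondecreasing, and $\Psi(0)=0$. So $\Psi$ has slope at least one, and $\hat\mu$ exists, is unique, and lies between $0$ and $\mu_0\le2$.

For $|u|\le|\mu_0|$, each summand is a uniformly Lipschitz function of $\sqrt{\ell_i}$. Singular values are $1$-Lipschitz in $Z$, so $\hat\mu$ is Lipschitz. So is
$$
\mu=\max\big(\hat\mu,\ \epsilon-\min(\ell_{\min},|\mu_0|+\epsilon)\big).
$$
By construction $Z^TZ+\mu I\succeq\epsilon I$, and therefore $\tau=c_N-1+\Psi(\mu)$. Using $\hat\mu\le\mu\le2$ and $\mu g\le1$, we get
$$
\omega+c_N-c\le\tau\le c_N+2, \tag{12}
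$$
with equality on the left whenever $\ell_{\min}+\mu>\epsilon$. This proves admissibility.

By (5) and (12), $\omega+\alpha-o(1)\le\lambda\le c+3+o(1)$. By concentration and (5),
$$
\mu=\frac{\tau+1-c_N}{1+g}=\frac{\bar\tau(\bar\tau+1-c_N)}\lambda+o_P(1)=\Lambda(\lambda)+o_P(1).
$$
Since $\alpha'(u)=\gamma'(u)=\delta(u)/u$, differentiation gives $\Lambda'(\lambda)=\Delta/\lambda^2$. By Lemma 2, applied to limit points, this is at least $\omega^2/(2(c+3)^2)-o(1)$. Also, $\Lambda''$ is bounded on $[\omega/2,c+4]$ by a constant depending only on $c$.

Hence there are $a\in(0,\omega/4)$ and $\epsilon_0\in(0,1]$, depending only on $c$ and not on $\epsilon$, such that for large $N$,
$$
\Lambda(\lambda-a)\le\Lambda(\lambda)-2\epsilon_0 .
$$
As $\alpha(\cdot)$ is nondecreasing, $u=\lambda-a$ satisfies $u-\alpha(u)\ge\omega/2$. Lemma 3 yields $\ell_{\min}+\mu\ge2\epsilon_0-o_P(1)$. Thus equality holds on the left of (12) with probability tending to one. Since $\tau$ is bounded, $\bar\tau\to\omega$. ∎

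*Proof of the upper bound in Theorem 1.* Take any sequence of instances, scaled so that $R^*=1$. Pass to a subsequence along which $\alpha,\gamma,\delta,\lambda$ converge. By (5) and Lemma 4, their limits satisfy the hypotheses of Lemma 2 with $\lambda=\omega+\alpha$.

The linear system (6) has determinant $\Delta\ge\omega^2/2-o(1)$. Solve it and substitute into (8). Let $y_i$ be the coordinates of $y$ in an eigenbasis of $K$, and put $p_i=\lambda/(k_i+\lambda)$ and $t_i=1-p_i$. Using $(1+k_i)p_i=p_i+\lambda t_i$, we obtain
$$
\mathbb ER(w)=\sum_i\frac{y_i^2}{1+k_i}\,(p_i+\lambda t_i)(\varphi_0p_i+\varphi_1t_i)+o(1).
$$
The weights $y_i^2/(1+k_i)$ sum to $R^*=1$. Lemma 2 therefore gives $\mathbb ER(w)\le1+\mathcal M(c)+o(1)$. The sequence was arbitrary, so the bound is uniform. ∎

### A.5 Upper Bound for Theorem 2

For $\mu>0$, let $\lambda_\mu>\max(1,c)$ solve $\lambda+c/\lambda=\mu+1+c$.

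Let $J$ be the semi-infinite tridiagonal matrix with diagonal entries $1+c$ and off-diagonal entries $\sqrt c$. Its spectrum is the interval $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. Taking a Schur complement gives $e_1^T(J+\mu I)^{-1}e_1=1/\lambda_\mu$. Let $\pi_k$ be the spectral probability measure of $J+ke_1e_1^T$ at $e_1$. By the Sherman–Morrison formula,
$$
\int\frac{d\pi_k(\ell)}{\ell+\mu}=\frac1{k+\lambda_\mu}. \tag{13}
$$
An eigenvector with eigenvalue outside the interval must be a geometric sequence with ratio $\sqrt c/k$. So $\pi_k$ is supported on the interval, except for an atom of mass $1-c/k^2$ at $\ell(k)$ when $k>\sqrt c$.

Write $\tilde\psi(k)=\int\psi\,d\pi_k$. Let $\mathcal F$ be the space of continuous functions $\psi$ on $[0,\infty)$ for which $(1+\ell)^2\psi(\ell)$ has a finite limit at infinity. Give it the norm $\sup_\ell(1+\ell)^2|\psi(\ell)|$.

**Lemma 5.** *Let $\operatorname{rank}X=o(N)$, and let $f$ be a fixed function with $f-(1+\ell)^{-1}\in\mathcal F$. Then $w_f=Zf(Z^TZ)y$ satisfies*
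$$
\mathbb ER(w_f)=\sum_iy_i^2\,\varrho(k_i)+o(1),\qquad \varrho(k)=\Big(1-k\int f\,d\pi_k\Big)^2+(k+c)\int f^2\,d\pi_k .
$$

*Proof.* Consider the statements
$$
X^TZ\psi(Z^TZ)y\simeq K\tilde\psi(K)y,\qquad \mathbb E\,y^TZ^TZ\psi(Z^TZ)y=y^T(K+cI)\tilde\psi(K)y+o(1). \tag{14}
$$

We first prove them for $\psi=1/(\ell+\mu)$ with constant $\mu>0$. This penalty is admissible, because $Q\succeq0$ gives $\tau\ge\mu$. Low rank gives $\alpha\to1$ and $\delta\to0$. By (5), $\bar\tau=\lambda-1+o(1)$. Combining this with $\bar\tau=c_N-1+\mu\lambda/\bar\tau$ shows that $\lambda\to\lambda_\mu$ and $\mu(1+\bar g)\to\lambda_\mu-c$. The first statement now follows from (7) and (13). The second follows from (5) and $Z^TZT=I-\mu T$. In both, replacing $\lambda$ by $\lambda_\mu$ costs $o(1)$ because $R^*\le1$.

By partial fractions, (14) holds on the span of the functions $1/((\ell+1)(\ell+\mu))$ with $\mu>1$. This span is dense in $\mathcal F$. To see this, multiply by $(1+\ell)^2$ and substitute $x=1/(1+\ell)$. Then $\mathcal F$ becomes $C[0,1]$, and the functions become $1/(1+(\mu-1)x)$. A signed measure that annihilates all of them has vanishing moments, and so is zero.

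Now suppose $\|\psi\|_{\mathcal F}\le a$. By (4), the random quantities on the left sides of (14) have size at most $aM^2$. Differentiating (13) at $\mu=1$ gives $|\tilde\psi(k)|\le Ca(1+k)^{-2}$, so the main terms on the right are $O(a)$. Hence (14) extends to all of $\mathcal F$.

Apply the first statement to $f=(1+\ell)^{-1}+\big(f-(1+\ell)^{-1}\big)$, and the second to $f^2\in\mathcal F$. The vector $y-K\tilde f(K)y$ is bounded, by (13) and the bound on $\tilde\psi$. The two statements therefore give $\mathbb E\|y-X^Tw_f\|^2$ and $\mathbb E\|w_f\|^2$ up to $o(1)$. Adding them proves the lemma. ∎

*Proof of the upper bound in Theorem 2.* The filter (2) is continuous, and $\ell^2\big(f(\ell)-(1+\ell)^{-1}\big)\to1+c-c\phi$. So Lemma 5 applies. Since $y=X^T\beta$, only nonzero eigenvalues $k_i\ge k_0$ contribute. It suffices to show that $(1+k)\varrho(k)\le1+c\phi$ for all $k\ge k_0$. Define
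$$
G(x)=(1+x)\big[(1-x\phi)^2+(x+c)\phi^2\big].
$$

If $k_0\le k<\kappa$, then $\kappa=\sqrt c$ and $f=\phi$ on the support of $\pi_k$. Hence $(1+k)\varrho(k)=G(k)$, and $k\le c/\kappa$.

If $k\ge\kappa$, put $x=c/k\le c/\kappa$. Under $\pi_k$, the filter equals $\phi$ with probability $x/k$, and otherwise equals $f_k=(1-x\phi)/(1+k)$. Thus
$$
1-k\int f\,d\pi_k=(1+x)f_k,\qquad (k+c)\int f^2\,d\pi_k=(1+x)\big[(k-x)f_k^2+x\phi^2\big].
$$
It follows that
$$
(1+k)\varrho(k)=(1+x)\big[(1+k)^2f_k^2+(1+k)x\phi^2\big]=G(x).
$$

In both cases $G$ is evaluated on $[0,c/\kappa]$. Expanding with $1/\phi=1+\kappa+c/\kappa$ gives
$$
G(x)=1+c\phi-\phi^2\Big(\frac c\kappa-x\Big)(\kappa-x)\Big(\kappa+\frac c\kappa-x\Big).
$$
Since $c/\kappa\le\kappa$, all three factors are nonnegative on that interval. Therefore $\mathcal E(W_{flat};X,\beta)\le c\phi+o(1)$ uniformly over the class, which matches Section A.1. ∎

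**Remark 2.** For any filter in Lemma 5,
$$
\varrho(k)=(1-k\tilde f(k))^2+(k+c)\tilde f(k)^2+(k+c)\operatorname{Var}_{\pi_k}(f).
$$
The first two terms sum to at least $(k+c)/(k^2+k+c)$. At $k=\sqrt c$, this bound alone gives relative excess error $c/(1+2\sqrt c)$. Such a filter can therefore be minimax with no signal floor only if it is constant on the Marchenko–Pastur bulk. This excludes every fixed positive ridge penalty.
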